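\documentclass[10pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\poly}{\operatorname{poly}}
\renewcommand{\Re}{\operatorname{Re}}

\title[Simulating fermions of bounded extent by walker compression]{Quasi-polynomial simulation of interacting fermions of bounded extent by walker compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
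We show that interacting fermions can be simulated classically in quasi-polynomial time whenever the wavefunction is close to a combination of Slater determinants with polynomially bounded total weight. The determinants need not be orthogonal and their orbitals are unknown. No locality, weak coupling, spectral gap or low entanglement is assumed. The main step is an algorithm that re-estimates any wavefunction, from its amplitudes and samples, as a population of determinants that is almost as accurate as the best population of a given weight. We alternate this step with Monte Carlo propagation in two settings. For real-time evolution, the exact state must satisfy the hypothesis at every step. For the ground-state problem, only the ground state must satisfy it, given a trial state with inverse-polynomial overlap. The approximation accuracy required in real time has the optimal exponent, unless all of BQP can be simulated in quasi-polynomial time. The results hold equally for fermionic Gaussian states.
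\end{abstract}

\maketitle

\section{Introduction}

The Schr\"odinger equation for interacting fermions is posed in a space whose dimension is exponential in the number $d$ of orbitals. Auxiliary-field quantum Monte Carlo (AFQMC) \cite{BSS,ZCG} stores the solution as a sum $\sum_i\zeta_ig_i$ of normalized Slater determinants, called walkers, and moves each walker at random. In general the total weight $\sum_i|\zeta_i|$ grows exponentially relative to the norm of the sum, so that the wavefunction becomes a small difference of large terms. Constraining the walk controls this sign problem but introduces a bias, and a cure for all systems is NP-hard \cite{TW}.

Chen, Khoo and Yu \cite{CKY} asked how this bias can be removed systematically. They proposed to re-estimate the sum of walkers as a tensor train after every short step, so that the cancellation is carried out before it accumulates. The hope behind the proposal is that the cost of a simulation should depend only on the complexity of the solution. Their quantum examples are spin systems, and their convergence theorem concerns the Fokker-Planck equation. The convergence analysis in the sequel \cite{YZK} assumes that there is no sign problem.

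For fermions, a tensor train is poorly matched to the walkers, since a single determinant with generic orbitals can have exponentially large rank. The natural ansatz is a population of determinants with small total weight. Non-orthogonal expansions of this kind are used in resonating Hartree-Fock theory \cite{Fuk}, in the path-integral renormalization group \cite{IK}, and in AFQMC schemes that refine their own trial state \cite{SSK}. Two things are missing for a guarantee:
\begin{enumerate}
\item A substitute for the singular value decomposition. Fitting determinants is a non-convex problem, and each determinant has its own unknown orbitals.
\item A stability estimate. A fit that loses a constant factor in the error cannot be repeated for many steps.
\end{enumerate}

We supply both. Call a state \emph{$(M,\epsilon)$-representable} if it lies within distance $\epsilon$ of some population of weight at most $M$. The following tasks take time quasi-polynomial in $d$, $M$, $T$, $1/\kappa$ and $1/\eta$.
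\begin{enumerate}
\item \emph{Compression} (Theorem~\ref{thm:compress}). From amplitudes and samples of an $(M,\epsilon)$-representable state, we compute a population of weight $d^{O(\log(M/\eta))}$ with squared error at most $\epsilon^2+\eta$. The input may be a tensor train, or a population with arbitrarily severe cancellation.
\item \emph{Real-time evolution} (Theorem~\ref{thm:real}). If the exact state after step $t\le T$ is $(M,\epsilon_t)$-representable, we compute the final state with infidelity at most $\sum_t\epsilon_t^2+\eta$. Thus $\epsilon_t=o(T^{-1/2})$ suffices. For $\epsilon_t=T^{-1/2+c}$ the problem is BQP-hard, even when $M=1$ (Proposition~\ref{prop:sharp}).
\item \emph{Ground states} (Theorem~\ref{thm:ground}). If a ground state is $(M,\epsilon)$-representable and has squared overlap at least $\kappa$ with the initial state, we find a state whose excess energy is at most $4\epsilon^2/\kappa+\eta$ times the energy scale of the Hamiltonian. Nothing is assumed about the intermediate states of the imaginary-time evolution.
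\end{enumerate}

Vidal \cite{Vidal} showed that a computation whose states have low entanglement can be simulated classically. Theorem~\ref{thm:real} is a counterpart in which entanglement is replaced by the Gaussian extent, the square of the least weight of a decomposition into Gaussian states. Existing extent-based simulators \cite{DK,ROK} pay the product of the extents of the \emph{gates}, which is exponential in their number even if the state stays simple. Other rigorous algorithms use the structure of the Hamiltonian, such as weak interactions for a limited time \cite{ZMT} or an impurity of constant size \cite{BG,JJPRZ}. The truncated power method \cite{YZ,CWZ} is the closest predecessor of Theorem~\ref{thm:ground}. It needs the ground state to be sparse, or of small $\ell_1$ norm, in one known orthonormal basis.

On the estimation side, Paul, Zhao and Dai \cite{PZD} find the closest Slater determinant in time exponential in a polynomial of the particle number, and show that inverse-polynomial additive accuracy is NP-hard. We avoid this obstacle by searching only for a determinant with quasi-polynomially small overlap. Learning algorithms are also known for states prepared with few non-Gaussian gates \cite{MH}, for the closest product state \cite{Bak}, and for bosonic Gaussian states at low fidelity \cite{ACCLM}. We know of no published algorithm that finds a decomposition of a fermionic state of polynomial extent in quasi-polynomial time.

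Several ingredients are borrowed. Our fitting loop is matching pursuit \cite{MZ}, and a reduction of this type for states of bounded extent appears in \cite{AD}. Compression that preserves all overlaps with a model class is used for tensor trains in \cite{CC}. Sweeping over the sites while keeping a list of candidates follows \cite{Bak}. The main new ingredient is the search for a single determinant. We show that a smoothed overlap has a near-maximizer which satisfies a mean-field equation, and that this equation can be solved by averaging the mixed density matrices of a few random walkers. The procedure resembles the self-consistent AFQMC schemes of \cite{QSZ,Qin}. Its analysis draws on low-complexity gradients \cite{Eldan}, Maurey's sampling argument, and Gaussian guessing in tensor decomposition \cite{BKS}.

Section~\ref{sec:background} collects standard facts about walkers. Section~\ref{sec:framework} describes the algorithm, and Section~\ref{sec:applications} the evolutions to which it applies. The three theorems are proved in Section~\ref{sec:convergence}. Section~\ref{sec:sharp} examines their hypotheses, and Section~\ref{sec:conclusion} states what remains open.

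\section{Background and Preliminaries}\label{sec:background}

\subsection{Walkers and notations}

We work in the Fock space of $d\ge2$ modes, with occupation basis $|x\rangle$, $x\in\{0,1\}^d$. Inner products are linear in the second argument, and $v(x)$ is the coefficient of $|x\rangle$ in $v$. Cost means the number of arithmetic operations on complex numbers, random draws and oracle calls. Factorizations of $d\times d$ matrices are charged $\poly(d)$.

\begin{defn}
A \emph{walker} is a normalized Slater determinant, with arbitrary orbitals and particle number. A \emph{population} is a finite sum $\sum_i\zeta_ig_i$ of walkers, and its \emph{weight} is $\sum_i|\zeta_i|$. A vector is \emph{$(M,\epsilon)$-representable} if it is within distance $\epsilon$ of a population of weight at most $M$.
\end{defn}

All statements and proofs also hold when ``walker'' means a normalized pure fermionic Gaussian state. We call this the Gaussian case.

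Every walker $h$ is the vacuum of a set of canonical quasi-particle operators $a_1,\dots,a_d$. For a determinant, complete its orbitals to an orthonormal basis, and let $a_p$ create the $p$-th orbital if it is occupied and annihilate it if it is empty. For $S\subseteq\{1,\dots,d\}$, let $a_S^\dagger$ be the ordered product of the $a_p^\dagger$ with $p\in S$. The walkers $a_S^\dagger h$ form an orthonormal basis, on which $\cN=\sum_pa_p^\dagger a_p$ has eigenvalue $|S|$.

A pair $\{p,q\}$ is \emph{allowed} if one of the two orbitals is occupied and the other is empty. In the Gaussian case all pairs are allowed. Let $\cX$ be the space of complex antisymmetric $d\times d$ matrices supported on allowed pairs, with coordinates $X_{pq}$, $p<q$. For $X,Y\in\cX$ and any function $\varphi$, the matrices $X\varphi(X^\dagger X)$, $\varphi(X^\dagger X)X^\dagger$ and $XYX$ lie in $\cX$.

For any matrix we write $\|X\|$ for the operator norm and $|X|=\|X\|_F/\sqrt2$. On $\cX$, $|X|$ is the Euclidean norm of the coordinates and $\|X\|\le|X|$. The letter $G$ denotes a random element of $\cX$ whose coordinates are independent circular complex Gaussians with $\E|G_{pq}|^2=1$. For $X\in\cX$, set
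\begin{equation}\label{eq:thouless}
s(X)=\exp\Big(\sum_{p<q}X_{pq}a_p^\dagger a_q^\dagger\Big)h=\sum_{|S|\ \mathrm{even}}\Pf(X_S)\,a_S^\dagger h .
\end{equation}

\subsection{Walker operations}

We use three standard facts. The first two are Thouless' theorem and the canonical pairing form \cite{RS}. For the third, see \cite{BG,DK}.
\begin{enumerate}
\item[(W1)] Up to scalars, the walkers not orthogonal to $h$ are exactly the vectors $s(X)$ with $X\in\cX$.
\item[(W2)] After a unitary change of the $a_p$, one has $s(X)=\prod_j(1+z_jA_j)h$, where the operators $A_j=a_{p_j}^\dagger a_{q_j}^\dagger$ create disjoint allowed pairs. Every choice of $z_j\in\mathbb C$ in this formula corresponds to an element of $\cX$, and
\[
|X|^2=\sum_j|z_j|^2,\qquad \|s(X)\|^2=\prod_j(1+|z_j|^2)=\det(I+X^\dagger X)^{1/2}.
\]
\item[(W3)] Creation and annihilation operators, including the $a_p^\dagger$ and $a_p$, map walkers to multiples of walkers. So do $e^{i\vartheta\cN}$ and exponentials of one-body operators. These maps, and overlaps of walkers including their phases, can be computed at cost $\poly(d)$.
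\end{enumerate}

We have \emph{amplitude access} to $v$ if we can evaluate $v(x)$, and \emph{sample access} to a unit vector $v$ if we can draw $x$ with probability $|v(x)|^2$. By (W3), we can compute the norm of a population after projecting any set of modes onto given occupations. Drawing the occupations one at a time therefore gives sample access to a normalized population, at a cost polynomial in $d$ and the number of walkers. The following estimator is standard \cite{VdN11}.

\begin{lemma}\label{lem:estimate}
Given a walker $h$ and amplitude access to $r$ with $\|r\|\le1$, one can estimate $\ip hr$ within $\epsilon$, with probability $1-\delta$, from $O(\epsilon^{-2}\log(2/\delta))$ amplitudes.
\end{lemma}
\begin{proof}
For $x$ drawn from $|h(x)|^2$, the ratio $r(x)/h(x)$ has mean $\ip hr$ and second absolute moment at most $1$. Apply the median of means to its real and imaginary parts.
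\end{proof}

\section{Proposed Framework}\label{sec:framework}

We consider propagators of the form
\begin{equation}\label{eq:propagator}
P=\E[B],\qquad\|B\|\le b,
\end{equation}
where $b\ge1$ and the random operator $B$ maps walkers to multiples of walkers at cost $\poly(d)$. Algorithm~\ref{alg:step} alternates propagation and re-estimation, as in \cite{CKY}. We do not ask the re-estimate to be close to its input, because an input that carries errors from earlier steps may have no good approximation. We ask that the discarded part be almost orthogonal to every walker.

\begin{defn}\label{def:compression}
A population $u$ is a \emph{$\theta$-compression} of $v$ if
\[
\Re\ip u{v-u}\ge-\theta\qquad\text{and}\qquad|\ip g{v-u}|\le\theta\quad\text{for every walker }g.
\]
\end{defn}

\begin{algorithm}[ht]
\caption{One time step from a normalized population $\phi$}\label{alg:step}
\begin{algorithmic}[1]
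\State Draw independent copies $B_1,\dots,B_N$ of $B$. Let $v$ be $\frac1N\sum_iB_i\phi$, normalized.
\State Compute a $\theta$-compression $u$ of $v$ (Section~\ref{sec:anchors}) and return $\phi'=u/\|u\|$. A zero vector in either step is replaced by an arbitrary walker.
\end{algorithmic}
\end{algorithm}

For $0<\theta\le1/2$, the compression uses the parameters
\begin{equation}\label{eq:parameters}
\tau=\frac{\theta}{32},\quad j_0=\Big\lceil\log_2\frac{60}{\tau^2}\Big\rceil,\quad\alpha=\frac{\tau}{24(d+1)^{j_0+1}},\quad\omega=\frac{\tau\alpha}2,\quad\beta=\frac{8\tau^2}d,\quad K=\Big\lceil\log\frac1{\omega^2\beta}\Big\rceil .
\end{equation}
They satisfy $K\ge\max(8,\log d)$, $e^{-K/2}\le\omega\le\tau$, $\alpha\le\tau/100$ and $K=O(\log d\,\log(1/\theta))$. We call a walker $h$ an \emph{anchor} for a walker $g$ if $|\ip hg|^2\ge e^{-K}$.

\subsection{Searching near an anchor}

Suppose that an unknown walker $g$ has overlap at least $\tau$ with a vector $r$, and that we know an anchor $h$ for $g$. Algorithm~\ref{alg:local} looks for a walker whose overlap with $r$ is at least $2\alpha$. It is essential that $\alpha$ is determined by $\tau$ and $d$, and not by the quality of the anchor. The output can then serve as an anchor in later searches without any deterioration. Put
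\[
\sigma=\frac1{8K},\qquad m=10^9K^{13},\qquad\rho=10^{-3}K^{-9/2},\qquad\chi=\frac1{1+K^{-2}},
\]
and let $\Pi_\le$ be the projector onto the span of the $a_S^\dagger h$ with $|S|\le8K$.

\begin{algorithm}[ht]
\caption{Local search for $r$ near the walker $h$}\label{alg:local}
\begin{algorithmic}[1]
\State Estimate the coefficients of $\Pi_\le r$ by Lemma~\ref{lem:estimate} and project onto the unit ball. This gives $w=\Pi_\le w$ with $\|w\|\le1$, such that $\|w-\Pi_\le r\|\le\alpha$ with probability at least $1/2$.
\State Let $F(X)=\ip w{s(X)}$ and $\Gamma(X)=\overline{\nabla F(X)/F(X)}\in\cX$. If $F\equiv0$, return the empty list.
\State Draw independently $\xi_0\sim\rho G$ and $\xi_1,\dots,\xi_m\sim\sigma G$, and set
\[
Y=\frac1m\sum_{i=1}^m\Gamma(\xi_i),\qquad\hat X=\chi Y+Y\xi_0Y .
\]
\State Return, normalized, the nonzero vectors $e^{2\pi ik\cN/(d+1)}a_S^\dagger s(\hat X)$ with $0\le k\le d$ and $|S|\le2j_0$.
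\end{algorithmic}
\end{algorithm}

By \eqref{eq:thouless}, $F$ is a polynomial of degree at most $4K$. The coordinates of $\nabla F/F$ at $\xi$ are $\ip w{a_p^\dagger a_q^\dagger s(\xi)}/\ip w{s(\xi)}$, which is the mixed estimator of AFQMC for the walker $s(\xi)$.

\subsection{Fitting a population}

Algorithm~\ref{alg:fit} takes a search routine that proposes walkers and succeeds with probability at least $p$. Its estimates come from Lemma~\ref{lem:estimate}, with enough samples that, when $\|v\|\le1$, all of them are accurate with probability $1-\delta/2$.

\begin{algorithm}[ht]
\caption{Greedy fit of $v$ with tolerance $\theta'\in[\tau,1]$ and failure probability $\delta$}\label{alg:fit}
\begin{algorithmic}[1]
\State Start from $u=0$, and write $r=v-u$ throughout.
\State Estimate $\Re\ip ur$ within $\theta'/4$. If the estimate is below $-3\theta'/4$, replace $u$ by $(1-\theta'/8)u$ and repeat this step.
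\State Call the search routine $\lceil p^{-1}\log(8/(\alpha^2\delta))\rceil$ times. For each proposed walker $h$, compute an estimate $\zeta$ of $\ip hr$ within $\alpha/4$. If $|\zeta|\ge\alpha$ for some $h$, add one such $\zeta h$ to $u$ and go to Step 2.
\State Return $u$. Also stop and return $u$ as soon as the number of updates exceeds $3/\alpha^2$.
\end{algorithmic}
\end{algorithm}

\subsection{Finding anchors}\label{sec:anchors}

To obtain anchors from scratch, Algorithm~\ref{alg:anchors} measures all the modes and then releases them one at a time.

\begin{algorithm}[ht]
\caption{Anchors for a unit vector $v$}\label{alg:anchors}
\begin{algorithmic}[1]
\State Draw $x$ from $|v(x)|^2$. Let $\Pi_k$ be the projector that fixes the occupations of modes $k+1,\dots,d$ to those of $x$. Set $\cL_0=\{|x\rangle\}$.
\For{$k=1,\dots,d$}
\State For each $\lambda\in\{1,\frac12,\frac14,\dots\}$ with $\lambda\ge\tau2^{-d/2}$, apply Algorithm~\ref{alg:fit} to $\Pi_kv/\lambda$ with $\theta'=\tau$ and $\delta=1/(2d)$. The search routine runs Algorithm~\ref{alg:local} on $r$ near every $h\in\cL_{k-1}$.
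\State Let $\cL_k$ consist of the nonzero vectors $\Pi_kh$, normalized, for all walkers $h$ in these fits.
\EndFor
\State Return $\cL_d$.
\end{algorithmic}
\end{algorithm}

The \emph{compression algorithm} is Algorithm~\ref{alg:fit} applied to $v$ with $\theta'=\delta=\theta$. Each call of its search routine obtains a fresh list $\cL_d$ from Algorithm~\ref{alg:anchors}, and then runs Algorithm~\ref{alg:local} on $r$ near every walker of $\cL_d$ and every walker of the current $u$.

\subsection{Complexity analysis}\label{sec:complexity}

Lemma~\ref{lem:local} gives a success probability $p_0=\exp(-O(K^{18}))$ for the local search. We take $p=p_0$ inside Algorithm~\ref{alg:anchors} and $p=\tau^2p_0$ in the outer fit. One local search handles at most $(d+1)^{8K}$ coefficients and costs $\exp(O(K^2))$. All lists and populations have size $\exp(O(K))$, and every fit has $\exp(O(K))$ rounds. Fits are nested only two deep. Hence the compression algorithm costs $\exp(O(K^{18}))$. We have not optimized the exponent.

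\section{Applications}\label{sec:applications}

Let $H=\sum_jJ_jO_j$ be a Hamiltonian with $\poly(d)$ terms, where each $O_j$ is a product of creation and annihilation operators. Put $\Lambda=\sum_j|J_j|$. Choosing $O=(J_j/|J_j|)O_j$ with probability $|J_j|/\Lambda$ gives a random operator with $\E[O]=H/\Lambda$ and $\|O\|\le1$. By (W3), it maps walkers to multiples of walkers.

\subsection{Ground-state problem}\label{sec:appground}

We use $P=(3I-H/\Lambda)/4$, whose spectrum lies in $[1/2,1]$. It has the form \eqref{eq:propagator} with $b=1$: take $B=I$ with probability $3/4$ and $B=-O$ otherwise.

\subsection{Real-time evolution}

For $\delta t\le1/\Lambda$, the propagator $e^{-i\delta tH}$ has the form \eqref{eq:propagator} with $b=e$. Indeed, take $B=e^{\delta t\Lambda}(-i)^kO^{(1)}\cdots O^{(k)}$, where $k$ is Poisson with mean $\delta t\Lambda$ and the $O^{(l)}$ are independent copies of $O$. One-body unitaries and gates on a bounded number of modes also have this form, with $b=O(1)$. Discrete Hubbard-Stratonovich decompositions give further examples.

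\section{Convergence Analysis}\label{sec:convergence}

\subsection{Stability of compression}

For a unit vector $\psi$, write $f_\psi(v)=|\ip\psi v|^2/\|v\|^2$, with $f_\psi(0)=0$. A compression barely increases the distance to any representable vector.

\begin{lemma}\label{lem:stability}
Let $u$ be a $\theta$-compression of $v$, and let $\psi$ be $(M,\epsilon)$-representable. Then
\begin{equation}\label{eq:stability}
\|u-\psi\|^2\le\|v-\psi\|^2+\epsilon^2+2(M+1)\theta .
\end{equation}
If $v$ and $\psi$ are unit vectors, then also $f_\psi(u)\ge f_\psi(v)-\epsilon^2-2(M+1)\theta$.
\end{lemma}
\begin{proof}
With $r=v-u$, Definition~\ref{def:compression} gives $|\ip\psi r|\le M\theta+\epsilon\|r\|$. Hence
\[
\|v-\psi\|^2-\|u-\psi\|^2=\|r\|^2+2\Re\ip ur-2\Re\ip\psi r\ge\|r\|^2-2\epsilon\|r\|-2(M+1)\theta,
\]
and \eqref{eq:stability} follows from $\|r\|^2-2\epsilon\|r\|\ge-\epsilon^2$.

For the second claim we may assume $\ip v\psi\ne0$. Let $c=1/\ip v\psi$, so that $|c|\ge1$ and $c\psi$ is $(|c|M,|c|\epsilon)$-representable. We have $\|v-c\psi\|^2=|c|^2(1-f_\psi(v))$ and $\|u-c\psi\|^2\ge|c|^2(1-f_\psi(u))$. Apply \eqref{eq:stability} to $c\psi$ and divide by $|c|^2$.
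\end{proof}

\subsection{Analysis of the local search}

Fix $h$ and $w$ as in Algorithm~\ref{alg:local}, with $F\not\equiv0$. Let $\gamma_X$ be the law of $X+\sigma G$, and define
\[
\Phi(X)=\E|F(X+\sigma G)|^2>0,\qquad\Psi(X)=\frac{\Phi(X)}{\|s(X)\|^2},\qquad\nu_X(d\xi)=\frac{|F(\xi)|^2}{\Phi(X)}\gamma_X(d\xi).
\]
Thus $\Psi$ is a smoothed squared overlap and $\nu_X$ is a probability measure. We write $\bar\partial$ for the gradient with respect to the conjugate coordinates $\overline{X_{pq}}$.

\begin{lemma}\label{lem:smooth}
The following hold for every $X\in\cX$.
\begin{enumerate}
\item[(a)] $\Phi(X)\ge|F(X)|^2$ and $\Psi(X)\le\sqrt e$.
\item[(b)] If $\Psi(X)\ge\tau^2/30$, then $|\ip w{a_S^\dagger s(X)}|\ge3(d+1)\alpha\|s(X)\|$ for some $S$ with $|S|\le2j_0$.
\item[(c)] $\bar\partial\log\Phi(X)=\E_{\nu_X}\Gamma$ and $\E_{\nu_X}|\Gamma|^2\le256K^3$.
\item[(d)] $\KL(\nu_X\,\|\,\gamma_0)\le8K+128K^2|X|^2$.
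\end{enumerate}
\end{lemma}
\begin{proof}
Pair creation operators commute, so $s(X+\sigma G)=\sum_S\sigma^{|S|/2}\Pf(G_S)\,a_S^\dagger s(X)$. Distinct monomials in the coordinates of $G$ are orthogonal. Therefore
\begin{equation}\label{eq:expansion}
\Phi(X)=\sum_{|S|\ \mathrm{even}}\sigma^{|S|}\mu(S)\,|\ip w{a_S^\dagger s(X)}|^2,
\end{equation}
where $\mu(S)\le(|S|-1)!!$ counts the perfect matchings of $S$ by allowed pairs. The term $S=\emptyset$ is $|F(X)|^2$. Writing $a_S$ for the adjoint of $a_S^\dagger$, we have
\[
\sum_{|S|=2j}\|a_Sw\|^2=\Big\langle w,\binom{\cN}{2j}w\Big\rangle\le\frac{(8K)^{2j}}{(2j)!}.
\]
By Cauchy-Schwarz and $\sigma=1/(8K)$, the sets of size $2j$ contribute at most $(2j-1)!!/(2j)!=1/(2^jj!)$ to $\Psi(X)$. Summing over $j$ proves (a).

In (b), the sets with $|S|>2j_0$ contribute at most $2^{-j_0}\le\tau^2/60$. The other sets, of which there are at most $(d+1)^{2j_0}$, thus contribute at least $\tau^2/60$. A term of \eqref{eq:expansion} vanishes unless $|S|\le8K$, and in that case $\sigma^{|S|}\mu(S)\le1$. So for one of these sets,
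\[
\frac{|\ip w{a_S^\dagger s(X)}|}{\|s(X)\|}\ge\frac{\tau}{8(d+1)^{j_0}}=3(d+1)\alpha .
\]

Since $F$ is holomorphic, $\bar\partial\Phi(X)=\E_{\gamma_X}[F\,\overline{\nabla F}]=\Phi(X)\,\E_{\nu_X}\Gamma$. Expanding in orthogonal monomials shows that a holomorphic polynomial $q$ of degree at most $4K$ satisfies $\E|\nabla q(G)|^2\le4K\,\E|q(G)|^2$. For $q(G)=F(X+\sigma G)$ this gives $\E_{\nu_X}|\Gamma|^2\le4K/\sigma^2=256K^3$, which proves (c).

For (d), we have $d\nu_X/d\gamma_0=|\varphi|^2$ with the entire function
\[
\varphi(\xi)=\Phi(X)^{-1/2}F(\xi)\exp\Big(\sigma^{-2}\sum_{p<q}\overline{X_{pq}}\,\xi_{pq}-\frac{|X|^2}{2\sigma^2}\Big).
\]
Gross's inequality \cite{Gross} states that $\E[y^2\log y^2]\le2\varsigma^2\E|\nabla y|^2$ for a real locally Lipschitz function $y$ of independent real Gaussians of variance $\varsigma^2$, when $\E y^2=1$. Here $\varsigma^2=\sigma^2/2$, and the real gradient of $|\varphi|$ has length $|\nabla\varphi|$ almost everywhere. Hence
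\[
\KL(\nu_X\,\|\,\gamma_0)\le\sigma^2\,\E_{\nu_X}\big|\Gamma+\sigma^{-2}X\big|^2\le2\sigma^2\cdot256K^3+2\sigma^{-2}|X|^2=8K+128K^2|X|^2.\qedhere
\]
\end{proof}

The next lemma produces a point with large smoothed overlap that can be expressed through its own mean mixed estimator.

\begin{lemma}\label{lem:meanfield}
Suppose that $\|r\|\le1$, that $\|w-\Pi_\le r\|\le\alpha$, and that $h$ is an anchor for a walker $g$ with $|\ip gr|\ge\tau$. Then $F\not\equiv0$, and there are $X_\star,R\in\cX$ such that, with $Y_\star=\E_{\nu_{X_\star}}\Gamma$,
\begin{equation}\label{eq:meanfield}
X_\star=\chi Y_\star+Y_\star RY_\star,
\end{equation}
\[
|X_\star|^2\le2K^3,\qquad\|Y_\star\|\le1,\qquad|Y_\star|\le\tfrac32K^{3/2},\qquad|R|\le2K^{7/2}.
\]
Moreover, $\Psi(X)\ge\tau^2/30$ whenever $|X-X_\star|\le K^{-3/2}/36$.
\end{lemma}
\begin{proof}
\emph{Step 1: a competitor of bounded norm.} By (W1) and (W2), $g$ is proportional to $\prod_j(1+z_jA_j)h$. Since $h$ is an anchor, $\sum_j\log(1+|z_j|^2)\le K$. Call $j$ heavy if $|z_j|^2>K$ and light otherwise. There are at most $K$ heavy indices. Consider
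\[
g(y)=\prod_{j\ \mathrm{light}}(1+z_jA_j)\prod_{j\ \mathrm{heavy}}(y_j+A_j)\,h,\qquad|y_j|\le K^{-1/2}.
\]
At $y_j=1/z_j$ this vector is proportional to $g$. By the maximum principle, the polynomial $\ip r{g(y)}$ has at least the same modulus at some point where all $|y_j|=K^{-1/2}$. Moving to that point multiplies $\|g(y)\|^2$ by at most $(1+1/K)^K\le e$. We obtain $Z\in\cX$ whose pair amplitudes satisfy $|z_j'|^2=\min(|z_j|^2,K)$, and such that $g'=s(Z)/\|s(Z)\|$ has $|\ip r{g'}|\ge\tau/\sqrt e$. Since $y\le K\log(1+y)$ on $[0,K]$, we have $|Z|^2\le K^2$.

In the state $g'$, the number of pairs $\cN/2$ is a sum of independent Bernoulli variables. Their means are $|z_j'|^2/(1+|z_j'|^2)\le\log(1+|z_j|^2)$, which sum to at most $K$. So $\ip{g'}{2^{\cN/2}g'}\le e^K$, and Markov's inequality gives
\[
\|(I-\Pi_\le)g'\|\le e^{K/2}4^{-K}\le\tau(e/4)^K\le\tau/20 .
\]
It follows that $|\ip w{g'}|\ge\tau/\sqrt e-\tau/20-\alpha\ge\tau/2$. In particular $F\not\equiv0$, and $\Psi(Z)\ge\tau^2/4$ by Lemma~\ref{lem:smooth}(a).

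\emph{Step 2: a stationary point.} Let $\mathcal J(X)=\log\Psi(X)-|X|^2/K^2$. Then $\mathcal J(Z)\ge\log(\tau^2/4)-1$, while $\mathcal J(X)\le\frac12-|X|^2/K^2$ for all $X$. So $\mathcal J$ has a global maximizer $X_\star$. Using $\tau^2\ge e^{-K}$, we get
\[
\Psi(X_\star)\ge\frac{\tau^2}{4e},\qquad|X_\star|^2\le K^2\Big(\frac32+\log\frac4{\tau^2}\Big)\le2K^3 .
\]
By (W2), $\bar\partial\log\|s(X)\|^2=X(I+X^\dagger X)^{-1}$. With Lemma~\ref{lem:smooth}(c), the equation $\bar\partial\mathcal J(X_\star)=0$ becomes
\[
Y_\star=X_\star Q,\qquad Q=(I+W)^{-1}+K^{-2}I,\qquad W=X_\star^\dagger X_\star .
\]
This gives $|Y_\star|\le(1+K^{-2})|X_\star|\le\frac32K^{3/2}$ and $\|Y_\star\|\le\frac12+K^{-2}|X_\star|\le1$.

\emph{Step 3: solving for $X_\star$.} Set $R=\chi(I+W)^{-1}Q^{-2}X_\star^\dagger\in\cX$. Since $(I+W)Q\succeq I$ and $Q\succeq K^{-2}I$, we have $|R|\le K^2|X_\star|\le2K^{7/2}$. Functions of $W$ commute, so
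\[
Y_\star RY_\star=\chi X_\star W(I+W)^{-1}=X_\star(I-\chi Q)=X_\star-\chi Y_\star .
\]

\emph{Step 4: nearby points.} If $|X-X_\star|\le1$, Lemma~\ref{lem:smooth}(c) gives $|\bar\partial\log\Psi(X)|\le16K^{3/2}+|X|\le18K^{3/2}$. So $\log\Psi$ is $36K^{3/2}$-Lipschitz on that ball. Within distance $K^{-3/2}/36$ of $X_\star$ we thus have $\Psi\ge\tau^2/(4e^2)\ge\tau^2/30$.
\end{proof}

We cannot sample from $\nu_{X_\star}$, because $X_\star$ is unknown. However, the number of samples that we need and the relative entropy of each are both polynomial in $K$, regardless of the dimension of $\cX$. This allows a change of measure.

\begin{lemma}\label{lem:local}
Suppose that $\|r\|\le1$ and that $h$ is an anchor for a walker $g$ with $|\ip gr|\ge\tau$. With probability at least $p_0=\exp(-O(K^{18}))$, the list returned by Algorithm~\ref{alg:local} contains a walker $h'$ with $|\ip{h'}r|\ge2\alpha$.
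\end{lemma}
\begin{proof}
Condition on a successful outcome $w$ of Step 1 of the algorithm, and apply Lemma~\ref{lem:meanfield}. Let $\mathcal E$ be the event $|\hat X-X_\star|\le K^{-3/2}/36$. Let $\mathbb P_0$ be the law of $(\xi_0,\dots,\xi_m)$ in the algorithm. Let $\mathbb P_1$ be the product law under which $\xi_0=R+\rho G$ and $\xi_1,\dots,\xi_m\sim\nu_{X_\star}$. Under $\mathbb P_1$, equation \eqref{eq:meanfield} gives
\begin{equation}\label{eq:difference}
\hat X-X_\star=\chi(Y-Y_\star)+(Y-Y_\star)RY+Y_\star R(Y-Y_\star)+\rho\,YGY .
\end{equation}

By Lemma~\ref{lem:smooth}(c), $\E_1|Y-Y_\star|^2\le256K^3/m$. So with probability at least $3/4$ we have $|Y-Y_\star|\le0.0011K^{-5}$, and then $\|Y\|\le2$ and $|Y|\le2K^{3/2}$. The first three terms of \eqref{eq:difference} then have total norm at most
\[
(1+3\|R\|)\,|Y-Y_\star|\le0.008K^{-3/2}.
\]
The map $G\mapsto YGY=-YGY^T$ is a restriction of $-\wedge^2Y$. Its squared Hilbert-Schmidt norm is therefore at most $\frac12\|Y\|_F^4=2|Y|^4\le32K^6$. Given such a $Y$, the last term of \eqref{eq:difference} has norm at most $\rho\sqrt{128}K^3\le0.012K^{-3/2}$ with probability at least $3/4$. Hence $\mathbb P_1(\mathcal E)\ge1/2$.

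By Lemma~\ref{lem:smooth}(d),
\[
\KL(\mathbb P_1\|\mathbb P_0)\le m(8K+256K^5)+|R|^2/\rho^2=O(K^{18}).
\]
The data processing inequality gives $\KL(\mathbb P_1\|\mathbb P_0)\ge\mathbb P_1(\mathcal E)\log(1/\mathbb P_0(\mathcal E))-\log2$. Thus $\mathbb P_0(\mathcal E)\ge\exp(-O(K^{18}))$.

On $\mathcal E$ we have $\Psi(\hat X)\ge\tau^2/30$. Take $S$ from Lemma~\ref{lem:smooth}(b) and put $y=a_S^\dagger s(\hat X)/\|s(\hat X)\|$. Then $\|y\|\le1$ and
\[
|\ip r{\Pi_\le y}|\ge|\ip wy|-\alpha\ge2(d+1)\alpha .
\]
The spectrum of $\cN$ is $\{0,\dots,d\}$. By Fourier inversion, $\Pi_\le$ is a combination of the $d+1$ operators $e^{2\pi ik\cN/(d+1)}$ with coefficients of modulus at most $1$. So $|\ip r{e^{2\pi ik\cN/(d+1)}y}|\ge2\alpha$ for some $k$, and normalizing $y$ does not decrease this overlap.
\end{proof}

\subsection{Analysis of the compression algorithm}

\begin{lemma}\label{lem:fit}
Let $\|v\|\le1$ and let $\cC$ be a set of walkers. Suppose that the search routine proposes, with probability at least $p$, a walker $h$ with $|\ip hr|\ge2\alpha$ whenever $\|r\|\le1$, $u$ has weight at most $2/\alpha$, and $|\ip gr|>\theta'$ for some $g\in\cC$. Then, with probability at least $1-\delta$, Algorithm~\ref{alg:fit} returns a population $u$ with at most $2/\alpha^2$ walkers and weight at most $2/\alpha$, such that
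\[
\Re\ip u{v-u}\ge-\theta'\qquad\text{and}\qquad|\ip g{v-u}|\le\theta'\quad\text{for all }g\in\cC.
\]
\end{lemma}
\begin{proof}
Assume that all estimates are accurate. We check by induction that each update decreases $\|r\|$, so that $\|r\|\le1$ and $\|u\|\le2$ throughout. An update in Step 2 occurs only if $\Re\ip ur<-\theta'/2$. It changes $\|r\|^2$ by
\[
\tfrac{\theta'}4\Re\ip ur+\tfrac{\theta'^2}{64}\|u\|^2\le-\tfrac{\theta'^2}{16}\le-\alpha^2 .
\]
An update in Step 3 changes $\|r\|^2$ by at most $-|\zeta|^2+\alpha|\zeta|/2\le-|\zeta|^2/2$. So the added coefficients satisfy $\sum|\zeta|^2\le2$. Since each has $|\zeta|\ge\alpha$, the bounds on the number of walkers and on the weight hold at all times, and the cap on updates is not reached.

The algorithm stops only after passing Step 2, so $\Re\ip ur\ge-\theta'$. If some $g\in\cC$ has $|\ip gr|>\theta'$, then Step 3 fails to propose a walker with overlap at least $2\alpha$ with probability at most $\alpha^2\delta/8$. Any such walker passes the test $|\zeta|\ge\alpha$. A union bound over at most $4/\alpha^2$ rounds, together with the probability $\delta/2$ of an inaccurate estimate, finishes the proof.
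\end{proof}

\begin{lemma}\label{lem:anchors}
Let $v$ be a unit vector, and fix a walker $g$ with $|\ip gv|\ge16\tau$. With probability at least $\tau^2$, the list returned by Algorithm~\ref{alg:anchors} contains an anchor for $g$.
\end{lemma}
\begin{proof}
The projectors $\Pi_k$, for all $x$ and $k$, form a binary tree with root $\Pi_d=I$ and leaves $|x\rangle\langle x|$. Call a node $\Pi$ \emph{bad} if
\[
\text{(i)}\ \ |\ip g{\Pi v}|\le4\tau\|\Pi g\|\|\Pi v\|,\qquad\text{or}\qquad\text{(ii)}\ \ \|\Pi g\|^2\le\beta\|\Pi'g\|^2\ \text{ for its parent }\Pi'.
\]
Call a leaf \emph{good} if its path from the root contains no bad node. The good leaves, together with the bad nodes that have no bad ancestor, are orthogonal projectors summing to $I$. Split $\ip gv$ accordingly.

By Cauchy-Schwarz, the nodes of type (i) contribute at most $4\tau$. For those of type (ii), the numbers $\|\Pi g\|^2$ sum to at most $2\beta$ on each level, hence to at most $2d\beta=16\tau^2$. They too contribute at most $4\tau$. So the good leaves contribute at least $8\tau$, and their total probability under $|v(x)|^2$ is at least $64\tau^2$. The leaves with $|v(x)|<\tau2^{-d/2}$ have total probability at most $\tau^2$. With probability at least $63\tau^2$, the sampled $x$ is therefore good and has $|v(x)|\ge\tau2^{-d/2}$.

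Fix such an $x$ and let $g_k=\Pi_kg/\|\Pi_kg\|$, which is a walker by (W3). We show by induction that some $h\in\cL_k$ has $|\ip h{g_k}|\ge\omega$. For $k=0$, $g_0$ is $|x\rangle$ up to a phase. Suppose that $h\in\cL_{k-1}$ has $|\ip h{g_{k-1}}|\ge\omega$. Since $h=\Pi_{k-1}h$ and (ii) fails for $\Pi_{k-1}$,
\[
|\ip h{g_k}|^2=|\ip h{g_{k-1}}|^2\,\frac{\|\Pi_{k-1}g\|^2}{\|\Pi_kg\|^2}\ge\omega^2\beta\ge e^{-K}.
\]
Thus $h$ is an anchor for $g_k$. Since $\|\Pi_kv\|\ge|v(x)|$, one of the scales tried satisfies $\lambda/2<\|\Pi_kv\|\le\lambda$. For this scale $|\ip{g_k}{\Pi_kv/\lambda}|>2\tau$, because (i) fails for $\Pi_k$.

By Lemma~\ref{lem:local}, we may apply Lemma~\ref{lem:fit} with $\cC=\{g_k\}$. With probability at least $1-1/(2d)$, the fit $u$ has weight at most $2/\alpha$ and $|\ip{g_k}u|\ge\tau$. One of its walkers then has overlap at least $\tau\alpha/2=\omega$ with $g_k$. Applying $\Pi_k$ and normalizing does not decrease this overlap, which completes the induction. All $d$ levels succeed with probability at least $1/2$, and $g_d=g$.
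\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:compress}
Suppose that we have amplitude and sample access to a unit vector $v$, and let $0<\theta\le1/2$. With probability at least $1-\theta$, the compression algorithm returns a $\theta$-compression $u$ of $v$, where
\begin{itemize}
\item the number of walkers and the weight of $u$ are $d^{O(\log(1/\theta))}$;
\item the cost is $\exp\big(O((\log d\,\log(1/\theta))^{18})\big)$;
\item $\|u-v\|^2\le\epsilon^2+2(M+1)\theta$ for all $M,\epsilon$ such that $v$ is $(M,\epsilon)$-representable.
\end{itemize}
\end{theorem}
\begin{proof}
We verify the hypothesis of Lemma~\ref{lem:fit} with $\cC$ the set of all walkers. Suppose that $|\ip g{v-u}|>\theta=32\tau$. If $|\ip gv|\ge16\tau$, the fresh list $\cL_d$ contains an anchor for $g$ with probability at least $\tau^2$, by Lemma~\ref{lem:anchors}. Otherwise $|\ip gu|\ge16\tau$. Since $u$ has weight at most $2/\alpha$, one of its walkers has overlap at least $8\tau\alpha\ge\omega$ with $g$, and so is an anchor for $g$. In both cases Lemma~\ref{lem:local} shows that the routine succeeds with probability at least $\tau^2p_0$.

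Lemma~\ref{lem:fit} now shows that $u$ is a $\theta$-compression, and \eqref{eq:parameters} gives its size and weight. The cost was counted in Section~\ref{sec:complexity}. The last item is \eqref{eq:stability} with $\psi=v$.
\end{proof}

\subsection{Analysis of the time stepping}

From now on $M\ge1$, and the initial state $\phi_0$ is a normalized population of $\poly(d)$ walkers.

\begin{lemma}\label{lem:step}
Let $\psi$ be an $(M,\epsilon)$-representable unit vector, and suppose that $\|P\phi\|\ge1/2$. For $0<\ell\le1/2$, run Algorithm~\ref{alg:step} with $N=\lceil32b^2/\ell^3\rceil$ and $\theta=\ell/(8M)$. With probability at least $1-\ell$,
\[
f_\psi(\phi')\ge f_\psi(P\phi)-\epsilon^2-\ell .
\]
\end{lemma}
\begin{proof}
The Monte Carlo average has mean $P\phi$ and mean squared error at most $b^2/N$. It is thus within $\ell/4$ of $P\phi$ with probability at least $1-\ell/2$. In that case the sine of the angle between $v$ and $P\phi$ is at most $\ell/2$. This sine is the norm of the difference of the projectors onto the two vectors, so $f_\psi(v)\ge f_\psi(P\phi)-\ell/2$. Now apply Theorem~\ref{thm:compress} and Lemma~\ref{lem:stability}, noting that $2(M+1)\theta\le\ell/2$.
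\end{proof}

\begin{theorem}\label{thm:real}
Let $U_1,\dots,U_T$ be unitaries of the form \eqref{eq:propagator}, and suppose that each exact state $\psi_t=U_t\cdots U_1\phi_0$ is $(M,\epsilon_t)$-representable. Let $0<\eta\le1/2$ and $L=\log(dbMT/\eta)$. At cost $\exp(O(L^{36}))$, iterating Algorithm~\ref{alg:step} produces normalized populations $\phi_t$ of $\exp(O(L^2))$ walkers such that, with probability at least $1-\eta$,
\[
1-|\ip{\psi_t}{\phi_t}|^2\le\sum_{k=1}^t\epsilon_k^2+\eta\qquad\text{for all }t\le T.
\]
\end{theorem}
\begin{proof}
By unitarity, $f_{\psi_t}(U_t\phi_{t-1})=f_{\psi_{t-1}}(\phi_{t-1})$. Apply Lemma~\ref{lem:step} at each step with $\psi=\psi_t$ and $\ell=\eta/T$, and sum. Since $\log(1/\theta)$ and $\log N$ are $O(L)$, Theorem~\ref{thm:compress} gives the size and the cost.
\end{proof}

\begin{theorem}\label{thm:ground}
Let $H$ and $\Lambda$ be as in Section~\ref{sec:applications}, and let $E_0$ be the ground-state energy. Suppose that some normalized ground state $\psi$ is $(M,\epsilon)$-representable and satisfies $|\ip\psi{\phi_0}|^2\ge\kappa>0$. Let $0<\eta\le1/2$ and $L=\log(dM/(\kappa\eta))$. At cost $\exp(O(L^{36}))$, one can compute a normalized population $\phi$ of $\exp(O(L^2))$ walkers such that, with probability at least $1-\eta$,
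\[
E_0\le\ip\phi{H\phi}\le E_0+\Lambda\Big(\frac{4\epsilon^2}\kappa+\eta\Big).
\]
\end{theorem}
\begin{proof}
Let $\eta'=\eta/8$, $T=\lceil2\log(2/\kappa)/\eta'\rceil$ and $\ell=\kappa\eta'/T$. Run $T$ steps of Algorithm~\ref{alg:step} with the propagator $P$ of Section~\ref{sec:appground} and the parameters of Lemma~\ref{lem:step}. Compute the energies of $\phi_0,\dots,\phi_T$ by (W3), and return the iterate with the lowest energy. The size and cost follow as in Theorem~\ref{thm:real}.

Let $\lambda_0\le1$ be the largest eigenvalue of $P$, and put
\[
f_t=f_\psi(\phi_t),\qquad\Delta_t=\lambda_0-\ip{\phi_t}{P\phi_t}=\frac{\ip{\phi_t}{H\phi_t}-E_0}{4\Lambda}.
\]
Since $P^2\preceq\lambda_0P$, we have $\|P\phi_t\|^2\le\lambda_0(\lambda_0-\Delta_t)$. Hence $f_\psi(P\phi_t)=\lambda_0^2f_t/\|P\phi_t\|^2\ge(1+\Delta_t)f_t$. By Lemma~\ref{lem:step}, with probability at least $1-\eta$,
\[
f_{t+1}\ge(1+\Delta_t)f_t-\epsilon^2-\kappa\eta'\qquad\text{for all }t<T.
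\]
Suppose that $\Delta_t>\epsilon^2/\kappa+2\eta'$ for all $t<T$. By induction, $f_t\ge\kappa$ and $f_{t+1}\ge(1+\eta')f_t$. Then $f_T\ge\kappa e^{\eta'T/2}\ge2$, which is impossible. So some $\Delta_t$ is at most $\epsilon^2/\kappa+2\eta'$, as required.
\end{proof}

\begin{rem}
The costs stay quasi-polynomial when $M$ is itself quasi-polynomial. Theorem~\ref{thm:real} also allows diagonal unitaries $U$ given only by an oracle for their entries. For these we have exact amplitude and sample access to $U\phi$, and can apply Theorem~\ref{thm:compress} directly.
\end{rem}

\section{Sharpness of the Hypotheses}\label{sec:sharp}

If $\epsilon_t\le T^{-1/2}/5$ for all $t$, Theorem~\ref{thm:real} with $\eta=1/50$ determines $|\ip{\phi_0}{\psi_T}|^2$ within $1/4$. The exponent $1/2$ cannot be lowered unless all of BQP can be simulated at quasi-polynomial cost. The proof adapts a construction of Van den Nest \cite{VdN13}.

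\begin{prop}\label{prop:sharp}
Fix $0<c<1/2$. Consider circuits of $T$ gates, each on at most six modes, applied to a basis state $\phi_0$, such that every $\psi_t$ is $(1,T^{-1/2+c})$-representable. Estimating $|\ip{\phi_0}{\psi_T}|^2$ within $1/4$ is BQP-hard.
\end{prop}
\begin{proof}
Encode each qubit as one particle in two modes. Product states become Slater determinants, and three-qubit gates become gates on six modes. Let $C$ be a circuit of $T_0=\poly(n)\ge45$ two-qubit gates that decides an instance of size $n$ with error probability at most $2^{-n}$. Let $V=C^\dagger ZC$, where $Z$ is the Pauli operator on the output qubit. Up to an error $O(2^{-n/2})$, $V|0\rangle$ equals $-|0\rangle$ for a yes instance and $|0\rangle$ for a no instance.

Add $k=T_0^{\lceil1/c\rceil}$ ancillas and let $\vartheta=k^{-1/2}$. For each ancilla in turn, rotate it to $\cos\vartheta|0\rangle+\sin\vartheta|1\rangle$, apply the gates of $V$ controlled on it, and undo the rotation. This uses $T\le5kT_0$ gates.

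The following statements hold up to an error $O(k2^{-n/2})$, which is below $\vartheta$ for large $n$. Between rounds the state is a product state. Within a round the controlled gates act only on a component of norm $\sin\vartheta$, so the state stays within $2\vartheta$ of a product state. At the end, $|\ip{\phi_0}{\psi_T}|^2$ is $1$ for a no instance and $\cos^{2k}(2\vartheta)\le e^{-4}$ for a yes instance. The promise holds because $(kT_0)^c\ge T_0$, and hence $T^{-1/2+c}\ge(T_0/5)^{1/2}\vartheta\ge3\vartheta$.
\end{proof}

Both hypotheses of Theorem~\ref{thm:ground} are needed as well. Without the overlap, the problem contains the NP-hard classical Ising problem, which has a single walker as a ground state. Without representability, it contains the guided local Hamiltonian problem, which is BQP-hard at inverse-polynomial precision \cite{GL}.

\section{Conclusion}\label{sec:conclusion}

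We have shown that, at the quasi-polynomial scale, the cost of a fermionic Monte Carlo simulation with re-estimation is controlled by the weight of the best walker population for the exact solution. Cancellation created by the random walk does not enter the bounds, and no constraint is imposed on the walk.

These are complexity results, and the exponents are far from practical. The hypothesis is also restrictive for extended correlated systems, where the least weight typically grows exponentially with the volume. We leave open whether polynomial time is possible, and whether a bound on the number of determinants, with no bound on their coefficients, is enough.

\end{document}
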